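# A short proof of the stability of cluster formations in adaptive Kuramoto networks with weak inter-cluster plasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elementary proof is given of the theorem of Feketa, Schaum and Meurer on multi-cluster formations in adaptive Kuramoto networks. The nodes of each cluster are assumed to have the same natural frequency and the same number of incoming links from any given other cluster, and each cluster is assumed to satisfy a spectral condition. For sufficiently small inter-cluster plasticity, the multi-cluster invariant torus is shown to exist, to be unique, and to be locally asymptotically stable. One application of the contraction principle identifies all trajectories whose entire past lies in a compact neighborhood of the clustered states, and stability then follows by compactness. No perturbation theory of invariant manifolds and no earlier existence result is used. The proof also yields an explicit, conservative bound on the admissible plasticity.

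## 1. Introduction

In an adaptive oscillator network, the coupling strengths evolve together with the phases. Such networks often split into groups of synchronized oscillators, see the survey by Berner et al. (2023). Clusters with a common frequency are constructed in Berner et al. (2019). Clusters with a common phase, which are the subject of this paper, are analyzed for static coupling in Menara et al. (2020).

For adaptive coupling, phase clusters correspond to an invariant torus on which the inter-cluster couplings oscillate. In Feketa et al. (2021a), this torus is obtained as the limit of a sequence of smooth invariant tori of auxiliary systems. Its local asymptotic stability, under a spectral condition on the clusters and for small inter-cluster plasticity, is the main theorem of Feketa et al. (2021b). The proof outlined there starts from the existence result and applies the perturbation theory of invariant tori based on Green–Samoilenko functions (Samoilenko, 1991). No other proof in the literature is known to the author. A natural alternative would be the persistence theorem for normally hyperbolic manifolds (Fenichel, 1971), whose slow–fast version is applied to adaptive networks in Kuehn and Murphy (2026). Both routes leave the main work to a general invariant manifold theorem.

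The present paper proves existence and stability together, using variation of constants, the contraction principle, and compactness. Three observations keep the argument short.

- On a backward trajectory with bounded couplings, the couplings are explicit integrals of the phases, so they can be eliminated.
- The remaining equation is a fixed point problem for a contraction that preserves clustered phase histories. Its solutions are therefore clustered, and they form a torus.
- This torus contains every state whose past stays near it. That property alone implies asymptotic stability, so no estimate of forward trajectories and no derivative of the torus is needed.

The tools are classical. The elimination of adaptive weights is described, e.g., in Throm (2023). The contraction on exponentially weighted histories is the Lyapunov–Perron method, see Vanderbauwhede and van Gils (1987) and Eldering (2012). The last observation is a standard attractor criterion, going back to work of Zubov and of Ura and Kimura, see Bhatia and Szegő (1970) and Conley (1978). It is proved below. The hypotheses, the error coordinates, and the linearization in Step 1 are taken from Feketa et al. (2021a,b). The contribution is the combination of these tools into a short complete proof.

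Section 2 introduces the model, and Section 3 contains the theorem and its proof. The plasticity bound is evaluated for an example in Section 4, and Section 5 concludes.

**Notation.** $\mathcal T_m$ denotes the $m$-dimensional torus, and $|\cdot|$ denotes the maximum norm of a vector and the induced matrix norm. A square matrix is *Hurwitz* if all its eigenvalues have negative real parts.

## 2. Preliminaries and Problem Statement

Consider a directed graph without self-loops, with nodes $1,\dots,N$, edge set $\mathcal E$, and adjacency matrix $[a_{ij}]$, $a_{ij}\in\{0,1\}$. Its nodes are partitioned into clusters $\mathcal P_1,\dots,\mathcal P_m$, and $i\sim j$ means that $i$ and $j$ lie in the same cluster. The network $\Sigma(\tilde\mu,\nu)$ is

$$
\begin{aligned}
\dot\theta_i&=w_i+\sum_{j}a_{ij}k_{ij}\sin(\theta_j-\theta_i), && i=1,\dots,N,\\
\dot k_{ij}&=-\gamma k_{ij}+\mu_{ij}\Gamma(\theta_j-\theta_i), && (i,j)\in\mathcal E,
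\end{aligned}\tag{1}
$$

where $\mu_{ij}=\tilde\mu$ for $i\sim j$ and $\mu_{ij}=\nu$ otherwise. Here $w_i\in\mathbb R$, $\gamma,\tilde\mu,\nu>0$, and $\Gamma\in C^1(\mathcal T_1)$ with $\delta:=\max\{\max|\Gamma|,\max|\Gamma'|\}>0$.

Fix a reference node $i_s\in\mathcal P_s$ in each cluster. Put $\varphi_s=\theta_{i_s}$ and $e_i=\theta_i-\varphi_s$ for $i\in\mathcal P_s\setminus\{i_s\}$. The state of the network is

$$(\varphi,e,k)\in\mathcal T_m\times\mathbb R^{N-m}\times\mathbb R^{\mathcal E},$$

and in calculations the phases are lifted to $\theta\in\mathbb R^N$. The right-hand side of (1) is of class $C^1$ and is bounded by a multiple of $1+|k|$. Hence it generates a continuous flow $\Phi_t$, $t\in\mathbb R$.

A *multi-cluster torus* is an invariant set of the form

$$
\{(\varphi,e,k):\ e=0,\ k=u(\varphi),\ \varphi\in\mathcal T_m\},\qquad u\ \text{continuous}.\tag{2}
$$

It is *locally asymptotically stable* if each of its neighborhoods $U$ contains a neighborhood $V$ such that all trajectories starting in $V$ stay in $U$ for $t\ge0$ and their distance to the torus tends to zero.

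The following conditions are imposed.

- **(A1)** $w_i=w_j$ whenever $i\sim j$.
- **(A2)** For $r\neq s$, the sum $\sum_{j\in\mathcal P_r}a_{ij}$ has the same value $c_{sr}$ for all $i\in\mathcal P_s$.

Feketa et al. (2021b) also assume a condition (A3), a pair of inequalities that restricts a reference value $\mu$ of the inter-cluster plasticity. Their Theorem 2 states that, under (A1)–(A3) and condition (A4) below, there is a positive $\mu_0\le\mu$ such that the multi-cluster torus of $\Sigma(\tilde\mu,\nu)$ is locally asymptotically stable for all $0<\nu<\mu_0$. This is the statement to be proved. Condition (A3) will not be needed.

## 3. Stability of multi-cluster formations

For each cluster $\mathcal P_s$, define two matrices indexed by $\mathcal P_s\setminus\{i_s\}$:

- $\tilde A_s$ has the entries $a_{ij}-a_{i_sj}$;
- $D_s^-$ is diagonal with the entries $\sum_{j\in\mathcal P_s}a_{ij}$.

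For a cluster with a single node these matrices are empty and impose no condition.

**Theorem 1.** *Assume (A1), (A2), and*

- **(A4)** *the matrix $\operatorname{sign}\Gamma(0)\,(\tilde A_s-D_s^-)$ is Hurwitz for every $s=1,\dots,m$.*

*Let $\nu_0>0$ be given by (4) below. Then, for every $0<\nu\le\nu_0$, the network $\Sigma(\tilde\mu,\nu)$ has exactly one multi-cluster torus, and this torus is locally asymptotically stable.*

Theorem 2 of Feketa et al. (2021b) follows with $\mu_0=\min\{\mu,\nu_0\}$.

**Proof.** *Step 1: The linear part.* Put

$$
\kappa=\frac{\tilde\mu\Gamma(0)}{\gamma},\qquad b=\frac{\tilde\mu\delta}{\gamma}\ge|\kappa|,\qquad (L\theta)_i=\kappa\sum_{j\sim i}a_{ij}(\theta_j-\theta_i).
$$

The matrix $L$ vanishes on the $m$-dimensional space $Y\subset\mathbb R^N$ of vectors that are constant on each cluster, i.e., on $\{e=0\}$. For $i\in\mathcal P_s\setminus\{i_s\}$,

$$
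(L\theta)_i-(L\theta)_{i_s}=\kappa\sum_{j\in\mathcal P_s\setminus\{i_s\}}(a_{ij}-a_{i_sj})e_j-\kappa e_i\sum_{j\in\mathcal P_s}a_{ij}.
$$

In the coordinates $(\varphi,e)$, the matrix $L$ is therefore block triangular. Its diagonal blocks are the $m\times m$ zero matrix and the matrices $\kappa(\tilde A_s-D_s^-)$, which are Hurwitz by (A4). Hence $\mathbb R^N=Y\oplus Z$, where $Z$ is the stable subspace of $L$.

Let $\Pi$ and $Q=I-\Pi$ be the associated projections onto $Y$ and $Z$. They commute with $L$, and $\mathrm e^{L\tau}Q$ decays exponentially as $\tau\to\infty$. Choose $\lambda\in(0,\gamma/2]$ and $\beta<\infty$ with

$$
\frac{|\Pi|}{\lambda}+\int_0^\infty \mathrm e^{\lambda\tau}\,|\mathrm e^{L\tau}Q|\,d\tau\le\beta,\tag{3}
$$

and set

$$
h=\min\Big\{1,\frac1{16Nb\beta}\Big\},\qquad \nu_0=\tilde\mu h^2.\tag{4}
$$

From now on, $0<\nu\le\nu_0$.

*Step 2: Elimination of the couplings.* For a continuous function $x:(-\infty,0]\to\mathbb R$, let

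$$
(Kx)(t)=\int_0^\infty \mathrm e^{-\gamma\tau}\,\Gamma(x(t-\tau))\,d\tau .
$$

For given phases on $(-\infty,0]$, the second equation of (1) has exactly one bounded solution, namely

$$
k_{ij}=\mu_{ij}K(\theta_j-\theta_i),\qquad\text{and it satisfies } |k_{ij}|\le b.\tag{5}
$$

The solutions of (1) on $(-\infty,0]$ with bounded $k$ thus correspond exactly to the solutions of

$$
\dot\theta=w+L\theta+R(\theta),\qquad R_i(\theta)=\sum_j a_{ij}\,r_{ij}(\theta_j-\theta_i),\tag{6}
$$

where

$$
r_{ij}(x)=\begin{cases}(\tilde\mu Kx-\kappa)\sin x+\kappa(\sin x-x), & i\sim j,\\ (\nu Kx)\sin x, & i\not\sim j.\end{cases}
$$

For functions on $(-\infty,0]$ write $\|x\|=\sup_{t\le0}\mathrm e^{\lambda t}|x(t)|$, and consider the complete metric space

$$
X=\big\{\theta\in C((-\infty,0],\mathbb R^N):\ \|\theta\|<\infty,\ \ |Q\theta(t)|\le h/2\ \text{ for all }t\le 0\big\}.
$$

If $\theta\in X$ and $i\sim j$, then $x=\theta_j-\theta_i=(Q\theta)_j-(Q\theta)_i$ satisfies $|x(t)|\le h$. Moreover, $\kappa=\tilde\mu K0$ and

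$$
\sup|Kx-Ky|\le\frac\delta\gamma\sup|x-y|,\qquad \|Kx-Ky\|\le\frac{\delta}{\gamma-\lambda}\|x-y\|\le\frac{2\delta}{\gamma}\|x-y\|.
$$

Together with $\nu\le\tilde\mu h^2$ and $h\le 1$, this gives the following bounds.

| Link | Expression | Pointwise bound | Lipschitz constant in $x$ for the weighted norm |
|---|---|---|---|
| $i\sim j$ | $\tilde\mu Kx-\kappa$ | $bh$ | $2b$ |
| $i\sim j$ | $\sin x$ | $h$ | $1$ |
| $i\sim j$ | $\kappa(\sin x-x)$ | $bh^2$ | $bh$ |
| $i\not\sim j$ | $\nu Kx$ | $bh^2$ | $2bh^2$ |
| $i\not\sim j$ | $\sin x$ | $1$ | $1$ |

Since $\|fg-\hat f\hat g\|\le\sup|g|\,\|f-\hat f\|+\sup|\hat f|\,\|g-\hat g\|$, every $r_{ij}$ is bounded by $2bh^2$ and has Lipschitz constant at most $4bh$. Summing over $j$ gives, for $\theta,\hat\theta\in X$,

$$
\sup|R(\theta)|\le2Nbh^2,\qquad \|R(\theta)-R(\hat\theta)\|\le8Nbh\,\|\theta-\hat\theta\|.\tag{7}
$$

*Step 3: The contraction.* By (A1), $w\in Y$. Equation (6) therefore splits into

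$$
\Pi\dot\theta=w+\Pi R(\theta),\qquad Q\dot\theta=LQ\theta+QR(\theta).
$$

For $\theta\in X$, both $Q\theta$ and $R(\theta)$ are bounded, whereas $\dot z=Lz$ has no nonzero solution in $Z$ that is bounded on $(-\infty,0]$. Hence, for $\psi\in Y$, a function $\theta\in X$ solves (6) with $\Pi\theta(0)=\psi$ if and only if it is a fixed point of

$$
(F_\psi\theta)(t)=\psi+wt-\int_t^0\Pi R(\theta)(\tau)\,d\tau+\int_0^\infty \mathrm e^{L\tau}QR(\theta)(t-\tau)\,d\tau .
$$

The function $F_\psi\theta$ is continuous and grows at most linearly. By (3), (4), and (7),

$$
\sup|QF_\psi\theta|\le2Nb\beta h^2\le\frac h2,\qquad
\|F_\psi\theta-F_\psi\hat\theta\|\le\beta\,\|R(\theta)-R(\hat\theta)\|\le\frac12\|\theta-\hat\theta\|.
$$

So $F_\psi$ is a contraction of $X$ and has a unique fixed point $\theta^\psi$.

If $\theta\in X$ takes its values in $Y$, then the intra-cluster terms of $R$ vanish, and (A2) gives

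$$
R_i(\theta)=\nu\sum_{r\ne s}c_{sr}\,K(\varphi_r-\varphi_s)\,\sin(\varphi_r-\varphi_s)\qquad\text{for all } i\in\mathcal P_s .
$$

Thus $QR(\theta)=0$, and $F_\psi\theta$ also takes its values in $Y$. The $Y$-valued functions form a nonempty closed subset of $X$, so the fixed point belongs to it:

$$
Q\theta^\psi\equiv0,\qquad\theta^\psi(0)=\psi.\tag{8}
$$

*Step 4: The torus.* Since $\ker Q=\{e=0\}$, the vector $Q\theta$ is an injective linear function of $e$. Hence

$$
\mathcal B=\{(\varphi,e,k):\ |Q\theta|\le h/2,\ |k|\le2b\}
$$

is compact. So is the set $\mathcal M=\bigcap_{t\ge0}\Phi_t(\mathcal B)$ of states whose entire past lies in $\mathcal B$.

Along such a past, $k$ and $\dot\theta$ are bounded, so any continuous lift $\theta$ belongs to $X$ and solves (6). By Step 3 it equals some $\theta^\psi$, and $k$ is given by (5). Conversely, every $\theta^\psi$, together with (5), is a backward trajectory in $\mathcal B$.

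By (8), $\mathcal M$ therefore contains exactly one state for each $\varphi\in\mathcal T_m$, and this state has $e=0$ and $|k|\le b$. A function with a compact graph is continuous, so $\mathcal M$ has the form (2). It lies in the interior of $\mathcal B$, and its invariance is shown in Step 5.

On any multi-cluster torus, the backward trajectories have $e=0$ and bounded $k$, so they lie in $\mathcal B$ by (5). Such a torus is contained in $\mathcal M$, and it equals $\mathcal M$ because both are graphs over $\mathcal T_m$.

*Step 5: Invariance and stability.* Let $\mathcal B_T=\bigcap_{0\le t\le T}\Phi_t(\mathcal B)$ be the set of states that have spent the last $T$ time units in $\mathcal B$. These compact sets decrease to $\mathcal M$. Consequently,

$$
\text{every neighborhood of }\mathcal M\text{ contains }\mathcal B_T\text{ for all large }T.\tag{9}
$$

Let $U$ be an open neighborhood of $\mathcal M$. By Step 4, one may assume $U\subset\mathcal B$.

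Suppose a trajectory starting in $\mathcal M$ leaves $U$. At its first exit time its entire past lies in $\mathcal B$, so its state belongs to $\mathcal M\subset U$, a contradiction. The trajectory therefore lies in $\mathcal B$ for all $t\in\mathbb R$, and hence in $\mathcal M$. Thus $\mathcal M$ is invariant.

Now choose $T$ with $\mathcal B_T\subset U$. By invariance and continuity of the flow,

$$
V=\{z:\ \Phi_t(z)\in U\ \text{ for }0\le t\le T\}
$$

is an open neighborhood of $\mathcal M$. If a trajectory starting at $z\in V$ left $U$, its first exit time would exceed $T$. Its state at that time would then belong to $\mathcal B_T\subset U$, again a contradiction. So the trajectory stays in $U$. In particular, $\Phi_t(z)\in\mathcal B_t$ for all $t\ge0$, and it converges to $\mathcal M$ by (9). ∎

**Remark 1.** Formula (5) also describes the couplings on the torus: $u_{ij}\equiv\tilde\mu\Gamma(0)/\gamma$ on intra-cluster links, and $|u_{ij}|\le\nu\delta/\gamma$ on inter-cluster links. The threshold $\nu_0$ does not depend on the natural frequencies.

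**Remark 2.** In Feketa et al. (2021a), invariance is required only for $t\ge0$. For sets of the form (2) this is equivalent to invariance for all $t$. Indeed, on a forward invariant torus, $\Phi_t$ with $t\ge0$ is homotopic to the identity, so it has degree one and is onto. For $\nu\le\nu_0$, the torus considered there is therefore $\mathcal M$.

## 4. Numerical example

Consider an all-to-all network that satisfies (A1), with $\Gamma=\cos$ and $\tilde\mu\le\gamma^2/2$. Condition (A2) holds, and $\tilde A_s-D_s^-=-n_sI$, where $n_s$ is the size of $\mathcal P_s$. Hence (A4) holds as well.

Here $\kappa=b=\tilde\mu/\gamma$, the projection $\Pi$ averages over each cluster, and $L=-\kappa n_sQ$ on the coordinates of $\mathcal P_s$. It follows that $|\Pi|=1$ and $|\mathrm e^{L\tau}Q|\le2\mathrm e^{-2\kappa\tau}$. Inequality (3) is satisfied with $\lambda=\kappa$ and $\beta=3/\kappa$, and (4) gives

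$$
\nu_0=\frac{\tilde\mu}{(48N)^2}.
$$

For Example 1 of Feketa et al. (2021b), where $N=5$, $\gamma=1$, and $\tilde\mu=0.01$, this yields $\nu_0\approx1.7\cdot10^{-7}$. The simulation reported there shows convergence for $\nu=0.01$, a value that the present bound does not cover.

## 5. Conclusion

Under (A1), (A2), and (A4), and for inter-cluster plasticity at most $\nu_0$, the multi-cluster torus has been identified as the set of states whose entire past lies in a fixed compact set. This description follows from a single contraction, and it gives existence, uniqueness, and local asymptotic stability together. Sharp plasticity thresholds and estimates of the region of attraction are not addressed here.
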